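# Sequential Facility Location: The Approximation Threshold and a Nearly Linear-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well representatives of sequential data can be selected when transition costs form a metric. The objective is the encoding and transition cost of sequential facility location, with a penalty or a budget on the number of representatives. For $M$ source items, $T$ target items and $n=\max(M,T)$, we show that the best possible approximation factor is

$$\exp\Big((1\pm o(1))\sqrt{\tfrac12\ln n\,\ln\ln n}\Big),$$

where a budget may be exceeded by the same factor. A randomized algorithm attains this factor in nearly linear time. Unless NP has randomized quasi-polynomial algorithms, no polynomial-time algorithm improves the constant $\frac12$, even for a Laplace random walk on the line. For hierarchical dynamics of fixed depth $h$, we obtain the factor $O(\log^{2h-1}n)$ and show that its exponent is optimal. For a Gaussian random walk, whose costs violate the triangle inequality, we rule out the factor $2^{\log^{1-\varepsilon}n}$.

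## 1. Introduction

Facility location is a standard model for summarizing data by a few representatives. For unordered data with arbitrary dissimilarities, its approximability is understood. Greedy selection attains $1-1/e$ for the utility version (Nemhauser et al., 1978) and a logarithmic factor for the cost version (Hochbaum, 1982), and both are optimal (Feige, 1998). In video, speech and text, consecutive representatives must also be compatible with a dynamic model. We ask how much harder this makes the problem.

**Sequential Facility Location:** Elhamifar & De Paolis Kaluza (2017) added Markov transition costs to facility location and minimized the resulting objective by message passing. Elhamifar (2019) introduced a cardinality constraint and a fast greedy algorithm. He obtained the ratio $1-1/e-O(\varepsilon k)$ for $k$ representatives when the transition scores into each state agree up to a factor $1\pm\varepsilon$. This guarantee concerns nearly memoryless dynamics. It also measures a utility shifted by a constant, so it permits a large error even when an almost perfect summary exists.

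For the cost itself, the closest result is due to Eisenstat et al. (2014). Their work gives a tight logarithmic factor for *sticky* dynamics, in which all changes of state cost the same. General metric transitions give the chain case of labeling with label costs, for which Delong et al. (2012) proved instance-dependent bounds. Nánási et al. (2012) proved NP-hardness of a related state restriction problem for hidden Markov models. Unrestricted transitions are closely related to minimum label paths, for which the known factors are polynomial (Hassin et al., 2007).

**Paper Contributions:** Let $\Psi(n)\triangleq\exp\sqrt{\frac12\ln n\ln\ln n}$. This function exceeds every power of $\log n$ and is below every power of $n$. We prove the following, where $\mu_i\in\mathbb R$, $\varepsilon>0$ is any constant, and the lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$.

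| Transition cost | Achievable | Not achievable |
|---|---|---|
| Any metric | $\Psi(n)^{1+o(1)}$ | $\Psi(n)^{1-\varepsilon}$ |
| $\lvert\mu_i-\mu_{i'}\rvert^p$, $0<p\le1$ | $\Psi(n)^{1+o(1)}$ | $\Psi(n)^{1-\varepsilon}$ |
| Hierarchy of fixed depth $h$ | $O(\log^{2h-1}n)$ | $\log^{2h-1-\varepsilon}n$ |
| $\lvert\mu_i-\mu_{i'}\rvert^p$, $p>1$ | | $2^{\log^{1-\varepsilon}n}$ |

Sticky dynamics are the case $h=1$. For arbitrary metrics, our algorithm uses $\tilde O(MT+M^2)$ arithmetic operations, which is nearly the size of the input. We are not aware of another natural optimization problem whose threshold is known to lie strictly between polylogarithmic and polynomial.

## 2. Background Review

In this section, we recall the sequential objective and state the three published results that our proofs use.

### 2.1. Sequential Subset Selection

There are $M$ source items, also called states, and a target sequence of length $T\ge2$. Encoding target item $t$ by state $i$ costs $d_{i,t}\ge0$. Given a Markov model $(\pi_0,\pi)$ and $\beta>0$, a sequence $\boldsymbol r\in[M]^T$ has cost

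$$\sum_{t=1}^T d_{r_t,t}-\beta\Big(\ln\pi_0(r_1)+\sum_{t=2}^T\ln\pi(r_t|r_{t-1})\Big).\tag{1}$$

Let $S(\boldsymbol r)$ be the set of states that it uses. Elhamifar & De Paolis Kaluza (2017) minimize (1) plus $\lambda|S(\boldsymbol r)|$. The problem of Elhamifar (2019) has the same optimal solutions as minimizing (1) subject to $|S(\boldsymbol r)|\le k$.

### 2.2. Random Partitions and Gap Problems

Throughout, a metric may assign distance zero to distinct states.

**Fact 1** (Bartal, 1996; Calinescu et al., 2005) *Given a metric $c$ on $M\le n$ points and $\Delta>0$, one can sample in $O(M^2)$ time a partition into cells of diameter at most $\Delta$ that separates each pair $i,i'$ with probability at most $\kappa\,c(i,i')/\Delta$, where $1\le\kappa=O(\log n)$.*

**Fact 2** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity) *Given a 3CNF formula of size $N$ and $\delta\in(0,\frac12)$, one can build in time $N^{O(\log1/\delta)}$ a biregular bipartite graph with left side $W$, an alphabet $\Sigma$, and a map $\phi_{uv}:\Sigma\to\Sigma$ for every edge. If the formula is satisfiable, some labeling $\sigma$ has $\phi_{uv}(\sigma(u))=\sigma(v)$ on all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.*

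**Fact 3** (Raz & Safra, 1997; Dinur & Steurer, 2014) *There are a constant $c_0>0$ and a polynomial-time map from 3CNF formulas of size $N$ to set systems with an integer $\tau$, with the following property. Satisfiable formulas give a cover of size at most $\tau$. For unsatisfiable formulas, every cover has size at least $c_0\tau\ln N$.*

## 3. Sequential Facility Location with Metric Dynamics

In this section, we formulate the problem, describe the algorithm and prove its guarantees.

### 3.1. Problem Formulation

We call the dynamics *metric* if $\pi(i'|i)=e^{-c(i,i')/\beta}/Z_i$ for a metric $c$. Since $Z_i\ge1$, the terms $\beta\ln Z_i$ and $-\beta\ln\pi_0(i)$ are nonnegative and can be absorbed into $d$. Thus (1) becomes

$$F(\boldsymbol r)\triangleq\sum_{t=1}^T d_{r_t,t}+\sum_{t=2}^T c(r_{t-1},r_t).\tag{2}$$

Conversely, for uniform $\pi_0$, the absorbed terms total at most $\beta T\ln M$. Taking $\beta$ small therefore transfers our lower bounds from (2) to (1).

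**Definition 1** *An $\alpha$-approximation for the penalized problem minimizes $F(\boldsymbol r)+\lambda|S(\boldsymbol r)|$, where $\lambda>0$, within a factor $\alpha$. An $\alpha$-approximation for the constrained problem uses at most $\alpha k$ states and costs at most $\alpha\min\{F(\boldsymbol r):|S(\boldsymbol r)|\le k\}$.*

**Remark 1** Some excess over the budget is unavoidable. Already for $c=0$, deciding whether the constrained optimum is zero is the set cover problem.

We say that $\boldsymbol r$ is a *$(k,\Theta)$-solution* if $|S(\boldsymbol r)|\le k$ and $F(\boldsymbol r)\le\Theta$. The algorithm receives $1\le k\le T$ and $\Theta>0$ for which such a solution exists.

### 3.2. Hierarchical Filtering and Rounding

The algorithm arranges the states in a tree, sweeps through the target while maintaining a distribution over the leaves, and rounds each distribution to a state.

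**Tree.** Set

$$h=\Big\lceil\sqrt{2\ln n/\ln\ln n}\Big\rceil,\qquad g=T^{1/h},\qquad\Delta_j=10\kappa\Theta g^{-j}.$$

Draw independent partitions from Fact 1 at scales $\Delta_0,\dots,\Delta_{h-1}$. For $j<h$, let $\mathcal P_j$ be the common refinement of those at scales $\Delta_0,\dots,\Delta_j$. Let $\mathcal P_h$ consist of singletons. Each cell of $\mathcal P_0$ is the root of a tree whose level-$j$ nodes are cells of $\mathcal P_j$. We process the trees separately.

A *weight system* $w$ assigns $w_B\ge0$ to every non-root node, with $\sum_{B\in\mathrm{ch}(A)}w_B=1$ over the children of each internal node $A$. Let $w(B|A)$ be the product of the weights on the path from $A$ down to $B$, excluding $w_A$. Write $w(B)=w(B|\mathrm{root})$.

**Filtering.** Given leaf losses $\ell_i\ge0$, the operation $\mathrm{Update}(\ell)$ works upward. At a node $A$ of level $j<h$, it sets

$$\ell_A=-\Delta_j\ln\sum_{B\in\mathrm{ch}(A)}w_Be^{-\ell_B/\Delta_j},\qquad w_B\leftarrow w_Be^{(\ell_A-\ell_B)/\Delta_j}.\tag{3}$$

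We call $\ell_{\rm root}$ the *price* of the update.

**Rounding.** Give each non-root node $B$ an independent unit-intensity Poisson process $\Pi_B$ on $[0,1]\times[0,\infty)$. A point $(y,\xi)$ has height $y$ and delay $\xi$. These processes are drawn once and shared by all calls.

The operation $\mathrm{Round}(w)$ starts at the root with total delay $X=0$. At a node $A$ of level $j<h$, it computes

$$l=\min\{h,\ j+1+\lfloor X/(2\ln g)\rfloor\}.\tag{4}$$

Among all level-$l$ descendants $B$ of $A$ and all points $(y,\xi)\in\Pi_B$ with $y\le w(B|A)$, it selects the point of least delay. It moves to that $B$, adds $\xi$ to $X$, and repeats until it reaches a leaf, which it returns.

---
**Algorithm 1: Hierarchical Sequential Selection**

**Input:** $d$, $c$, budget $k$, cost bound $\Theta$.

For each tree:

1. Initialize uniform weights at each node and capacities $v_i=1/M$.
2. For $t=1,\dots,T$:
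   - (a) For all $A$ and $B\in\mathrm{ch}(A)$, set $w_B\leftarrow(1-\frac1{2T})w_B+\frac1{2T|\mathrm{ch}(A)|}$.
   - (b) Run $\mathrm{Update}(d_{\cdot,t})$.
   - (c) While some leaf has $w(i)>v_i$, *penalize* it: run Update with loss $\Delta_{h-1}$ at $i$ and zero elsewhere, and set $v_i\leftarrow(1+k/T)v_i$.
   - (d) Set $r_t=\mathrm{Round}(w)$.

**Output:** The sequence that minimizes $\max\{|S(\boldsymbol r)|/k,\ F(\boldsymbol r)/\Theta\}$ over all trees.

---

**Remark 2** Steps (a) and (b) apply fixed share (Herbster & Warmuth, 1998) recursively, in the manner of algorithms for metrical task systems (Bartal et al., 1997; Blum & Burch, 2000; Coester & Lee, 2019). Multiplicative capacities come from online covering (Alon et al., 2009). Top-down correlated rounding is due to Kleinberg & Tardos (2002), and exponential clocks were used for dynamic facility location by Eisenstat et al. (2014) and An et al. (2017). The level-skipping rule (4) is what gives the optimal constant in $\Psi$.

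**Computational Complexity.** A leaf is penalized only while $v_i<1$. Since $1+k/T\ge2^{k/T}$,

$$\text{each leaf is penalized at most }(T/k)\log_2(2M)\text{ times.}\tag{5}$$

At each node, store the unnormalized child weights in a balanced binary tree. Maintain their sum, and the maximum of their products with $\max_{i\in B}w(i|B)/v_i$. Finding and penalizing a leaf then takes $O(h\log M)$ operations. Over all trees, steps (a), (b) and (d) take $\tilde O(M)$ expected operations for each $t$, with Poisson points generated in order of delay. Including the partitions, the expected total is $\tilde O(MT+M^2)$. Here real arithmetic, $\exp$, $\ln$ and sampling have unit cost. Remark 3 treats the bit model.

### 3.3. Theoretical Analysis

The following example shows why the selected states must be correlated.

**Example 1** Take $T$ distant groups, each consisting of $T$ nearby states. Target item $t$ is encoded at no cost by the $t$-th state of any group, and at a large cost by the other states. A good summary must contain an entire group. Averaging the good summaries gives each state weight $1/T$. Yet if states are sampled independently, even with probability $1/2$, a complete group appears with probability at most $T2^{-T}$.

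For two weight systems on a tree, define

$$\mathrm{mov}(w,w')\triangleq\sum_{j<h}\Delta_j\sum_{A\text{ at level }j}w'(A)\,\delta_A,\qquad\delta_A\triangleq\sum_{B\in\mathrm{ch}(A)}|w_B-w'_B|.$$

**Lemma 1** *Let $L=2(h+\ln T)$. The rounding has the following properties.*

1. *$\Pr[\mathrm{Round}(w)=i]=w(i)$.*
2. *$\mathbb E\,c(\mathrm{Round}(w),\mathrm{Round}(w'))\le2^h\,\mathrm{mov}(w,w')$.*
3. *If $w^1,\dots,w^T$ satisfy $w^t(i)\le v_i$ and $\sum_iv_i\le K$, the expected number of distinct outputs is at most*
$$1+Ke^{h+2\sqrt{3L}}\Big(1+\frac{\ln n}h\Big)^{h-1}.$$

*Proof.* Each step inspects processes that no earlier step inspected, and their eligible heights have total length one. Given the past, its delay is therefore exponential with mean one, and its node independently has law $w(\cdot|A)$. The delays determine the visited levels. Conditional on all delays, the node at each visited level has law $w(\cdot)$. This proves part 1. Since there are at most $h$ steps, the final total delay satisfies

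$$\mathbb E\,e^{X/2}\le2^h.\tag{6}$$

For part 2, suppose both descents have selected the same points so far and now step from $A$, at level $j$, to level $l$. They select the same point if the earliest point in the union of their eligible regions lies in the intersection. Hence they disagree with probability at most

$$\sum_{B\text{ at level }l}|w(B|A)-w'(B|A)|\le\sum_{a=j}^{l-1}\ \sum_{A'\text{ at level }a}w'(A'|A)\,\delta_{A'},$$

where the sums run over the subtree of $A$. The inequality follows by replacing $w$ with $w'$ one level at a time, from the top.

If they disagree, both outputs still lie in $A$. By (4), their distance is at most $\Delta_j\le\Delta_ae^{X/2}$ for every $j\le a<l$. Sum over the steps of the descent for $w'$, drop the condition that earlier steps agreed, and bound $X$ by its final value. Conditional on the delays, each level $a$ occurs in exactly one step, and $w'(A'|A)$ averages to $w'(A')$. Now (6) gives part 2.

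For part 3, call a descent *late* if its final total delay exceeds $L$. By (6), this has probability at most $1/T$. Late descents thus contribute at most one output in expectation.

Suppose a descent that is not late reaches $i$ in $\nu$ steps, using points $(y_a,\xi_a)$. Put $X_a=\xi_1+\dots+\xi_a$. The first $\nu-1$ steps descend fewer than $h$ levels, so (4) gives $\sum_{a\le\nu-2}X_a\le2h\ln g\le L$. Therefore

$$\prod_{a=1}^{\nu}y_a\le v_i,\qquad\sum_{a=1}^{\nu}X_a\le3L.\tag{7}$$

These conditions do not depend on $t$. We count the tuples of points, on ancestors of $i$, that satisfy (7) and whose levels obey (4). For a fixed sequence of levels, the processes are independent, so the expected count equals the volume of the admissible region. For fixed $\nu$, different level sequences give disjoint regions, because the delays determine the levels. The expected count for each $\nu$ is thus at most the volume defined by (7).

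The delay condition is $\sum_a(\nu-a+1)\xi_a\le3L$, which has volume $(3L)^\nu/(\nu!)^2$. These volumes sum over $\nu$ to at most $e^{2\sqrt{3L}}$.

For the heights, integrate out $y_\nu$ and use $\min(1,x)\le x^s$ for $0<s<1$. Their volume is at most $v_i^s(1-s)^{-(h-1)}$. Take $s=\ln n/(h+\ln n)$. Since $K\ge1$, concavity gives $\sum_iv_i^s\le n^{1-s}K^s\le e^hK$. Summing over $i$ proves part 3. ∎

**Lemma 2** *If an update with losses $\ell$ changes $w$ to $w'$, then*

$$\sum_iw'(i)\ell_i\le\ell_{\rm root},\qquad\mathrm{mov}(w,w')\le2h\,\ell_{\rm root}.$$

*Moreover, consecutive updates equal a single update with the sum of their losses, and their prices add.*

*Proof.* All node losses are nonnegative. At a node $A$ of level $j$, (3) gives

$$\sum_Bw'_B\ell_B=\ell_A-\Delta_j\sum_Bw'_B\ln\frac{w'_B}{w_B}\le\ell_A.$$

Hence $\sum_Aw'(A)\ell_A\le\ell_{\rm root}$ on every level, including the leaves. Also $w_B\ge w'_Be^{-\ell_A/\Delta_j}$, so $\delta_A=2\sum_B(w'_B-w_B)_+\le2\ell_A/\Delta_j$. Summing over nodes bounds the movement.

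After updates with $\ell$ and $\ell'$, the weight of $B$ is $w_B\exp((\ell_A+\ell'_A-\ell_B-\ell'_B)/\Delta_j)$. These weights sum to one over the children of $A$, so the node values $\ell_A+\ell'_A$ satisfy (3) for the original weights. ∎

**Theorem 1** *Assume that $c$ is a metric and a $(k,\Theta)$-solution exists. With probability at least $1/2$, Algorithm 1 returns an $(\alpha k,\alpha\Theta)$-solution, where $\alpha=\Psi(n)^{1+o(1)}$.*

*Proof.* Let $\boldsymbol r^*$ be a $(k,\Theta)$-solution, and let $N_j$ count its transitions that are cut by $\mathcal P_j$. Fact 1 gives $\mathbb EN_0\le1/10$ and $\mathbb EN_j\le hg^j$ for $j<h$. Also $N_h\le T=g^h$. By Markov's inequality, with probability at least $4/5$, the sequence $\boldsymbol r^*$ lies in one tree and

$$\sum_{j=1}^h\Delta_{j-1}N_j\le10h^2g\Delta_0.\tag{8}$$

Fix such partitions and consider this tree. Let $\tilde w^t$ be the weights after step (a) of round $t$, and $w^t$ those after step (c). By Lemma 2, steps (b) and (c) form one update, with losses $\ell^t_i\ge d_{i,t}$. We first bound the total price $\mathcal L=\sum_t\ell^t_{\rm root}$.

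If $A^t_j$ is the level-$j$ ancestor of $r^*_t$, then (3) gives

$$\ell^t_{\rm root}-\ell^t_{r^*_t}=\sum_{j=1}^h\Delta_{j-1}\ln\big(w^t_{A^t_j}/\tilde w^t_{A^t_j}\big).$$

Step (a) ensures $\tilde w^t_B\ge1/(2MT)$ and $\tilde w^{t+1}_B\ge e^{-1/T}w^t_B$. On an interval of $T'$ rounds in which $A^t_j$ is constant, the logarithms therefore telescope to at most $\ln(2MT)+T'/T$. There are $N_j+1$ such maximal intervals. By (5), the penalties on $S(\boldsymbol r^*)$ total at most $T\Delta_{h-1}\log_2(2M)=g\Delta_0\log_2(2M)$. Using (8), we get

$$\mathcal L\le\Theta+g\Delta_0\log_2(2M)+\sum_{j=1}^h\Delta_{j-1}\big((N_j+1)\ln(2MT)+1\big)\le\Gamma g\Delta_0,$$

where $\Gamma=40h^2\ln n$.

Next we bound the capacities. During a penalty at $i$, the losses along the path from the root to $i$ are nondecreasing and at most $\Delta_{h-1}$. Since $\Delta_j\ge\Delta_{h-1}$ for $j<h$, the mass $w(i)$ falls by a factor of at most $e$. By Lemma 2, the penalty has price at least $\Delta_{h-1}v_i/e$. It increases $v_i$ by $kv_i/T$. The final capacities thus satisfy

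$$\sum_iv_i\le1+\frac{ek\mathcal L}{T\Delta_{h-1}}\le1+e\Gamma k,$$

and they dominate every $w^t(i)$.

The weights do not depend on the Poisson processes, so Lemma 1 applies. Step (a) has movement at most $h\Delta_0/T$. Using Lemma 2 and the triangle inequality through $\mathrm{Round}(\tilde w^t)$, we obtain

$$\mathbb EF(\boldsymbol r)\le\mathcal L+2^h(2h\mathcal L+h\Delta_0)\le e^{O(\sqrt{\ln n})}\,n^{1/h}\,\Theta,$$

$$\mathbb E|S(\boldsymbol r)|\le e^{O(\sqrt{\ln n})}\Big(1+\frac{\ln n}h\Big)^hk.$$

For our choice of $h$, both $(\ln n)/h$ and $h\ln(1+(\ln n)/h)$ are $(1+o(1))\ln\Psi(n)$. With probability at least $4/5$, neither quantity exceeds ten times its expectation. Finally, $(4/5)^2>1/2$. ∎

**Corollary 1** *For metric dynamics, both problems in Definition 1 have randomized $\Psi(n)^{1+o(1)}$-approximations.*

*Proof.* For the penalized problem, try $\Theta=2^j\lambda$ and $k=\min(2^j,T)$ for $j=0,1,\dots$, until $\Theta$ exceeds the value of a constant sequence. For the constrained problem, try powers of two for $\Theta$ in the same way. Start below $1/\alpha$ times the least positive cost entry, which covers a zero optimum. Keep the best admissible output. The number of runs is logarithmic in $n$ and in the ratio of the largest to the least positive input. ∎

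The dynamics are *hierarchical of depth $h$* if the states are the leaves of a given tree of depth $h$, and $c(i,i')=\Delta_j$ when the lowest common ancestor of $i\ne i'$ has level $j$. Here $\Delta_0\ge\dots\ge\Delta_{h-1}>0$ are arbitrary.

**Theorem 2** *For hierarchical dynamics of fixed depth $h$, both problems have randomized polynomial-time $O(\log^{2h-1}n)$-approximations.*

*Proof.* Over leaf distributions $z_t$ with $z_t(i)\le v_i$ and $\sum_iv_i\le k$, solve the linear program

$$\min\ \sum_{i,t}d_{i,t}z_t(i)+\sum_{t\ge2}\sum_{j=1}^h\Delta_{j-1}\sum_{B\text{ at level }j}|z_t(B)-z_{t-1}(B)|.\tag{9}$$

A $(k,\Theta)$-solution gives value at most $2h\Theta$. For $B\in\mathrm{ch}(A)$, put $w^t_B=z_t(B)/z_t(A)$, using uniform weights if $z_t(A)=0$. Then

$$z_t(A)\,|w^t_B-w^{t-1}_B|\le|z_t(B)-z_{t-1}(B)|+w^{t-1}_B|z_t(A)-z_{t-1}(A)|,$$

so the total movement is at most twice the second term of (9).

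Round with $l=j+1$ in place of (4). The proof of Lemma 1 now gives part 2 with factor 1, so $\mathbb EF(\boldsymbol r)\le4h\Theta$. In part 3, only $\nu=h$ occurs, and the delay condition $X_h\le L$ has volume $L^h/h!$. Hence $\mathbb E|S(\boldsymbol r)|=O(k\log^{2h-1}n)$. Conclude by Markov's inequality and the search in Corollary 1. ∎

**Remark 3** Program (9), with constant-factor rational approximations of the $\Delta_j$, can also replace the filtering in Theorem 1. By (8), its value is $O(h^2g\Delta_0)$. The rounding needs only $O(\log n)$ bits per Poisson point, except with probability $o(1)$. Thus Corollary 1 also holds in polynomial time in the bit model.

## 4. Hardness of Approximation

In this section, we show that these guarantees are optimal. We assume throughout that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$.

A reduction from 3SAT has *gap $\alpha$* if satisfiable formulas give a $(k,\Theta)$-solution, while for unsatisfiable formulas every sequence has $|S(\boldsymbol r)|\ge\alpha k$ or $F(\boldsymbol r)\ge\alpha\Theta$. A quasi-polynomial reduction with gap $\alpha$ excludes factors below $\alpha/2$ for both problems, as one sees by taking $\lambda=\Theta/k$ in the penalized problem.

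### 4.1. Games with Few Answer Sequences

An *$h$-round game* has question sets $\mathcal Q_j$, answer sets $\mathcal A_j$ and a predicate $\chi(q,a)\in\{0,1\}$ on complete sequences of questions and answers. Its *width* is the largest size of these sets. The questions are independent and uniform, and a strategy chooses $a_j$ as a function of $q_1,\dots,q_j$.

A play *succeeds in* $S\subseteq\prod_j\mathcal A_j$ if $\chi(q,a)=1$ and $a\in S$. Let $\mathrm{opt}_\eta$ be the least $|S|$ for which some strategy fails with probability at most $\eta$, or $\infty$ if there is none. By averaging, randomized strategies give the same value.

We build games in which each additional round multiplies the gap. Recursive constructions of this kind appear in Halperin & Krauthgamer (2003), and the use of many geometric scales resembles that of Demaine et al. (2008).

The construction uses a set system $(U,\mathcal C)$ that has a cover of size at most $\tau$ if the formula is satisfiable, and none smaller than $G\tau$ otherwise, where $G,\tau\ge1$. The *trivial* system, with one element and one set, qualifies with $G=\tau=1$. For an integer $J\ge1$, it also uses the instance of Fact 2 with $\delta=1/(4^{J+1}|\mathcal C|)$.

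**Lemma 3** *For each $h\ge1$, there are an $h$-round game $\mathcal G_h$ and an integer $k_h$ such that, with $\eta_h=(4|U|)^{-h}$:*

- *if the formula is satisfiable, then $\mathrm{opt}_0\le k_h$;*
- *otherwise, $\mathrm{opt}_{\eta_h}\ge G(JG/16)^{h-1}k_h$.*

*The width is at most a number $m\ge2$ that is independent of $h$ and polynomial in $2^J$ and the sizes of the two instances. The game can be built in time $m^{O(h)}$.*

*Proof.* In $\mathcal G_1$, the question is $\omega\in U$, the answer is $C\in\mathcal C$, and the predicate is $\omega\in C$. The claims hold with $k_1=\tau$, because $\eta_1<1/|U|$.

A *test* $\theta$ is an ordered pair of edges $(u_1,v),(u_2,v)$, possibly equal, with maps $\phi_1,\phi_2$. In a random test, each $u_s$ is uniform on $W$. If the formula is unsatisfiable, any two labelings of $W$ satisfy

$$\Pr_\theta[\phi_1(\sigma_1(u_1))=\phi_2(\sigma_2(u_2))]\le\delta.\tag{10}$$

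To see this, label each $v$ by projecting $\sigma_2$ along a random incident edge. Let $\mathcal H$ be a pairwise independent family of maps $\Sigma\to\{0,1\}^J$, of size polynomial in $|\Sigma|2^J$.

*Construction.* The game $\mathcal G_{h+1}$ is played as follows.

- The first question is $(\omega,\theta,H,j,x')$, with $H\in\mathcal H$, $j\in[J]$ and $x'\in\{0,1\}^J$. The answer is $(C,x)\in\mathcal C\times\{0,1\}^J$.
- The second question is $(s,q_1)$, with $s\in\{1,2\}$. The answer is $(u,\sigma,a_1)$, with $u\in W$ and $\sigma\in\Sigma$. Here $q_1,a_1$ belong to the first round of $\mathcal G_h$.
- Rounds $2,\dots,h$ of $\mathcal G_h$ follow.

The predicate requires that $\omega\in C$, that $u=u_s$, and that the predicate of $\mathcal G_h$ holds. It also requires $x$ to agree with $H(\phi_s(\sigma))$ on the first $j$ bits and with $x'$ on the remaining bits. Each round is enlarged at most once during the recursion, which gives the width bound. Put $k_{h+1}=\tau2^J|W|k_h$.

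*Satisfiable case.* Choose $C$ from a fixed small cover, and choose $\sigma$ as the label of $u_s$ in a satisfying labeling. Then $\phi_s(\sigma)$ does not depend on $s$, so the correct $x$ is known in the first round. Continue with the strategy for $\mathcal G_h$. This never fails and uses at most $k_{h+1}$ answer sequences.

*Unsatisfiable case.* Let $o=G(JG/16)^{h-1}k_h$. Fix a set $S$ and a strategy that fails with probability at most $\eta_{h+1}$. Let $o\cdot f_{C,x}(u,\sigma)$ be the number of members of $S$ that begin with $(C,x),(u,\sigma,\cdot)$. Given $(\theta,H,j)$, call $(C,x)$ *rich* if

$$Y_s\triangleq\sum_\sigma f_{C,x}(u_s,\sigma)\,\mathbf 1[H(\phi_s(\sigma))\text{ and }x\text{ agree on the first }j\text{ bits}]\ge1$$

for both $s=1,2$. We count rich pairs in two ways.

Call a first question *safe* if its conditional failure probability is at most $\eta_h/2$. The answer $(C,x)$ to a safe question has $\omega\in C$ and agrees with $x'$ on the last $J-j$ bits. It is also rich. Indeed, fixing $s$ and forgetting $(u,\sigma)$ gives a strategy for $\mathcal G_h$ that fails with probability at most $\eta_h$ in a set of size at most $oY_s$. By induction, $Y_s\ge1$.

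At most a $1/(2|U|)$ fraction of first questions are unsafe. So, for at least half of the tuples $(\theta,H,j,x')$, every $\omega$ gives a safe question. For each such tuple, the answered sets cover $U$, so at least $G\tau$ rich pairs agree with $x'$ on the last $J-j$ bits. Averaging gives

$$\frac{J2^JG\tau}2\le\sum_{C,x}\sum_{j=1}^J2^j\Pr_{\theta,H}[(C,x)\text{ is rich}].\tag{11}$$

For an upper bound, fix $(C,x)$ and $\theta$. Let $b_s=\sum_\sigma f_{C,x}(u_s,\sigma)$ and $b=\sqrt{b_1b_2}$. Draw $\sigma_1,\sigma_2$ independently, with $\sigma_s$ proportional to $f_{C,x}(u_s,\cdot)$, using a fixed label where this vanishes. Let $\rho_\theta$ be the probability that $\phi_1(\sigma_1)=\phi_2(\sigma_2)$. Pairwise independence gives

$$\Pr_H[\text{rich}]\le\mathbb E_HY_1Y_2\le b^2(4^{-j}+2^{-j}\rho_\theta).$$

Use this bound when $2^j>b$, and the bound 1 otherwise. Each of the two geometric series sums to at most $2b$, so

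$$\sum_{j=1}^J2^j\Pr_H[\text{rich}]\le4b+J4^J\rho_\theta.$$

By (10), $\mathbb E_\theta\rho_\theta\le\delta$. Since $b\le(b_1+b_2)/2$, we have $\mathbb E_\theta b\le\sum_{u,\sigma}f_{C,x}(u,\sigma)/|W|$. The right side of (11) is therefore at most $4|S|/(o|W|)+J2^J/4$. As $G\tau\ge1$, we conclude that

$$|S|\ge\frac{JG}{16}\,\tau2^J|W|\,o=G(JG/16)^hk_{h+1}.\qquad∎$$

### 4.2. Metric and Hierarchical Dynamics

We now use transition costs to enforce the order in which a strategy must answer.

**Lemma 4** *Suppose a reduction produces $h$-round games of width at most $m$, with $\mathrm{opt}_0\le k$ for satisfiable formulas and $\mathrm{opt}_\eta\ge\alpha k$ otherwise, where $\alpha\ge2$ and $0<\eta<1$. Let $R=\lceil4mh^2\alpha/\eta\rceil$. Then there is a reduction with gap $\alpha$ to instances with $n\le(mR)^h$. The transition cost can be taken to be hierarchical of depth $h$, or to be $|\mu_i-\mu_{i'}|^p$ for any fixed rational $0<p\le1$.*

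*Proof.* The states are the answer sequences $a$. The times are the tuples $(q_1,\iota_1,\dots,q_h,\iota_h)$, with $\iota_j\in[R]$, in lexicographic order. Set $d_{a,t}=1-\chi(q,a)$. A *$j$-block* is an interval of times obtained by fixing $q_1,\iota_1,\dots,q_j,\iota_j$. Its length is $T_j=\prod_{l>j}(R|\mathcal Q_l|)$. We require

$$T_j\le c(a,a')\le4mT_j\quad\text{when }a,a'\text{ first differ in coordinate }j.\tag{12}$$

The hierarchical cost $c(a,a')=T_j$ satisfies (12). For the line, identify answers with integers in $[0,m-1]$ and put $\mu_a=\sum_j2a_j\lceil T_j^{1/p}\rceil$. Coordinates after $j$ change $\mu_a$ by at most $4mT_j^{1/p}/(R-1)\le T_j^{1/p}$. Hence $T_j^{1/p}\le|\mu_a-\mu_{a'}|\le4mT_j^{1/p}$, which gives (12).

If the formula is satisfiable, let $r_t$ be the answer sequence of a perfect strategy that uses at most $k$ sequences. A transition that first differs in coordinate $j$ requires a change in $(q_1,\iota_1,\dots,\iota_{j-1},q_j)$. This happens fewer than $T/(RT_j)$ times. Thus $F(\boldsymbol r)\le\Theta\triangleq4mhT/R$.

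Conversely, any sequence $\boldsymbol r$ defines a randomized strategy. On receiving $q_j$, draw $\iota_j$ uniformly, and answer with coordinate $j$ of the first state in the resulting $j$-block. The play determines a uniform time $t$. It succeeds in $S(\boldsymbol r)$ unless $d_{r_t,t}=1$ or, for some $j$, coordinate $j$ is not constant on the $j$-block containing $t$.

By (12), every such block contains a transition of cost at least its length $T_j$. If $F_c$ is the total transition cost, these blocks cover at most $F_c$ times for each $j$. The failure probability is therefore at most $hF(\boldsymbol r)/T$. When $F(\boldsymbol r)\le\alpha\Theta$, this is at most $\eta$, so $|S(\boldsymbol r)|\ge\mathrm{opt}_\eta$. ∎

**Theorem 3** *Fix $\varepsilon>0$. Neither problem has a randomized polynomial-time approximation with factor*

1. *$\Psi(n)^{1-\varepsilon}$, even for $c(i,i')=|\mu_i-\mu_{i'}|^p$ with any fixed rational $0<p\le1$;*
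2. *$\log^{2h-1-\varepsilon}n$, for hierarchical dynamics of any fixed depth $h$.*

*Proof.* Let $N$ be the size of the formula, let $\gamma$ be a large integer constant, and set $J=16\lceil\ln N\rceil^\gamma$.

For part 1, apply Lemma 3 with the trivial set system and $h=J\lceil\ln N\rceil$. Then $\eta=4^{-h}$, $\ln m=O(h)$ and $\ln\alpha=(1-o(1))h\ln J$. Lemma 4 gives

$$\ln n\le h(\ln\alpha+O(h))=(1+o(1))h^2\ln J.\tag{13}$$

In particular, the reduction is quasi-polynomial. Since $\ln h=(1+1/\gamma+o(1))\ln J$,

$$\tfrac12\ln n\,\ln\ln n\le(1+1/\gamma+o(1))\,(h\ln J)^2.$$

Thus $\alpha/2>\Psi(n)^{1-\varepsilon}$ for sufficiently large $\gamma$ and $N$.

For part 2, pad the formula to size $2^{O(J)}$ before applying Fact 3. This gives a set system of size $2^{O(J)}$ with $G=J$. Apply Fact 2 to the unpadded formula, with the resulting $\delta=2^{-O(J)}$. For fixed $h$, Lemmas 3 and 4 give $\alpha=\Omega(J^{2h-1})$ and $\ln n=O(J\ln N)=O(J^{1+1/\gamma})$. Again, take $\gamma$ large. ∎

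**Remark 4** Part 1 also holds for scalar data with squared Euclidean dissimilarities. Let $P=m^h$, and encode the question sequences and $P$ further letters as distinct integers. Replace each time by $P+1$ observations: its question sequence, followed by the further letters. Replace each state $a$ by one copy for every further letter and one for every $q$ with $\chi(q,a)=1$. Each copy has its letter as its data value and keeps the position $\mu_a$ for transitions.

A perfect strategy has the same cost as before and uses at most $2kP$ states. Conversely, a group of $P+1$ observations either costs at least one, or uses a single valid $a$ and at least $P$ of its copies. Apply the proof of Lemma 4 to the first state of each group, with $S$ consisting of the sequences $a$ from groups of the second kind. The failure probability is at most $(h+1)F/T$. This loses a factor of two in the gap and preserves (13).

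### 4.3. Beyond the Triangle Inequality

For $p>1$, a long move can be made almost free by splitting it into short moves. The repetitions in Lemma 4 are then unnecessary. The resulting bound has the form known for minimum monotone satisfying assignments (Alekhnovich et al., 2001).

**Theorem 4** *Fix a rational $p>1$ and $\varepsilon>0$. For $c(i,i')=|\mu_i-\mu_{i'}|^p$, neither problem has a randomized polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation.*

*Proof.* Apply Lemma 3 with the trivial set system, $J=32$ and $h=\lceil\ln N\rceil^\gamma$. Then $m=N^{O(1)}$ and the game has gap $\alpha=2^{h-1}$. Set $P=m^h$, $K=\lceil(\alpha P^2)^{1/(p-1)}\rceil$ and $D=PK+1$.

Place $D$ copies of each answer sequence $a$ at $\mu_a=\sum_ja_jm^{h-j}$. Place a transit state at each multiple of $1/K$ in $[0,P]$. A *$j$-interval* is the convex hull of the positions $\mu_a$ with a given prefix of length $j$. Distinct $j$-intervals are at distance at least one.

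List the question sequences lexicographically. For each $q$, create $D$ times, the $l$-th of which allows only the $l$-th copies of those $a$ with $\chi(q,a)=1$. Between consecutive question sequences whose longest common prefix has length $j$, insert $D$ times that allow only transit states lying in $j$-intervals. Allowed states have dissimilarity zero, and all others have dissimilarity one.

A perfect strategy can walk between consecutive answers in steps of length $1/K$. It uses at most $k\triangleq2k_hD$ states and costs at most $P^2K^{1-p}\le\Theta\triangleq1/\alpha$.

Conversely, a sequence of cost below $\alpha\Theta=1$ uses only allowed states and makes no move of length one or more. It therefore uses all $D$ copies of one valid answer $a(q)$ for each $q$. It cannot leave its $j$-interval during a transit, so question sequences with a common prefix of length $j$ receive answers with a common prefix of length $j$. Thus $a(\cdot)$ is a strategy that never fails. If the formula is unsatisfiable, the sequence uses at least $\alpha k_hD=\alpha k/2$ states.

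The reduction has gap $2^{h-2}$, and $\ln n=O(h\ln N)=O(h^{1+1/\gamma})$. Taking $\gamma$ large completes the proof. ∎

## 5. Conclusions

We showed that the approximation threshold of sequential facility location with metric dynamics is $\Psi(n)^{1\pm o(1)}$, and that it is attained in nearly linear time. The difficulty is governed by the number of scales in the dynamics: one scale costs a logarithm, and each further scale costs two more. The triangle inequality is essential, since Laplace and Gaussian random walks already behave very differently on the line. Our bounds are asymptotic and worst-case, and we have not evaluated the algorithm on data.
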